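# Speedup $k$ Gives MaxWeight Full Throughput in a Continuous-Time Quantum Switch with $k$-Party Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** MaxWeight is not throughput optimal in a quantum switch that stores decohering entanglement. We determine how much it can lose. The switch runs in continuous time, with Poisson entanglement generation, exponential lifetimes, instantaneous swaps and Markov-modulated requests. Its topology is arbitrary, and each request uses at most $k$ links. If generation is sped up by a factor $k$, then MaxWeight is stable throughout the interior of the original capacity region, even with one memory per link. No smaller factor works for all switches. Without speedup, MaxWeight's worst-case share of the capacity region is exactly $1/2$ for $k=2$, and lies between $2^{1-k}$ and $2^{2-k}$ in general. The guarantees follow from a closed-form stability condition. In slotted time with Bernoulli generation, a sequential version of MaxWeight with one memory per link attains a share $1/(2^k-1)$.

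## 1 Introduction

A quantum switch creates link-level entanglements (LLEs) with its neighbours and fuses them to serve requests. Unused LLEs can be stored until they decohere. Each scheduling decision therefore changes the resources available for later decisions.

The standard scheduler for classical switches is MaxWeight [3], which only needs queue lengths. It remains throughput optimal when LLEs last for one slot [4] or forever [5]. For intermediate lifetimes, Zubeldia, Jhunjhunwala and Maguluri [6] found its stability region in switches with two or three links.

Bhambay, Vasantam and Walton [1, 2] treated general topologies. They characterized the capacity region through an average reward Markov decision process (MDP) and built optimal schedulers from its solution. They also showed that MaxWeight can be unstable inside this region, and remarked that the loss might compound as the network grows.

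The MDP has exponentially many states, so a designer still needs to know what a simple scheduler can deliver. For two-party requests in slotted time, Srikant [7] gave a polynomial-time policy based on linear programming. Its guaranteed share of the capacity region is close to one for good memories, but it depends on the parameters and can be zero. To our knowledge, no positive guarantee has been proved for MaxWeight over general topologies and decoherence rates.

Classical switching suggests what to ask. Dai and Prabhakar [8] proved that any maximal matching gives full throughput if the fabric runs twice as fast. Can a fixed improvement in hardware also replace planning in a quantum switch? We show that it can, and we find the exact factor.

Our Lyapunov function extends the quadratic form used for maximal scheduling in [9]. There is also a connection with pairwise matching under abandonment [10, 11, 12], where there are no request queues and the aim is to maximize a reward. For sets of one or two links, our outer bound parallels the linear program of Aouad and Sarıtaç [11]. Arnosti, Niazadeh, Nuti and Simon [12] obtain half of the omniscient reward with priorities computed from the parameters. Their key lemma derives a stochastic domination from the fact that an unmatched agent has not influenced anyone else. Our Lemma 1 rests on the same principle, in a form suited to finite buffers, multi-party requests and queue-dependent priorities.

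### 1.1 Our contributions

Let every request use at most $k$ links. Items 1–4 concern the continuous-time model of Section 2. The guarantees hold for all topologies, generation rates, decoherence rates, buffer sizes and swap success probabilities.

1. **An explicit stability condition.** We attach a closed-form load to each set of links. Every load must be at most one for any policy to be stable. MaxWeight is stable if, for each request type, the loads of the subsets of its links sum to less than one.
2. **The exact speedup.** Multiplying the generation rates by $k$ makes MaxWeight stable in the whole interior of the original capacity region. One memory per link suffices, even against a benchmark with arbitrarily large memories. Under Markov-modulated traffic the factor $k$ is optimal for every $k\ge2$.
3. **The loss without speedup.** MaxWeight attains a share $2^{1-k}$ of the capacity region. Under Markov-modulated traffic this is exact for $k=2$ and tight within a factor two for all $k$. The loss is exponential in $k$ for Poisson traffic too. So the compounding suggested in [1] does occur, and it is limited by the size of a request, however large the network.
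4. **A backlog bound.** For Poisson traffic satisfying the stability condition with slack $\epsilon$, the mean backlog is $O(1/\epsilon)$. The constant depends only on the number of request types and their success probabilities.
5. **Slotted time.** With Bernoulli generation and one memory per link, repeatedly serving the longest queue that can be served attains a share $1/(2^k-1)$. For two-party requests this is $1/3$, whatever the parameters.

### 1.2 Organization

Section 2 defines the model. Section 3 introduces greedy policies, the capacity region and the loads. Section 4 states the results, and Section 5 proves the continuous-time guarantees. The counterexamples and the slotted case are in the appendices.

## 2 System Model and Dynamics

We use the short-slot limit of the model in [1], in which the only constraint on a schedule is the availability of LLEs. The stochastic counterexample of [1] is built from this limit. Continuous-time models of quantum switches go back to [13].

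### 2.1 Basic Notation

We write $[m]=\{1,\dots,m\}$ and order vectors coordinatewise. The words *increasing* and *decreasing* are meant in the weak sense. Empty products equal one.

### 2.2 Switch Topology

There are finite sets $\mathcal L$ of links and $\mathcal R$ of request types. Type $r$ uses a non-empty set $\mathcal L_r$ of at most $k$ links, with indicator vector $\psi_r$.

An *attempt* of type $r$ is instantaneous and consumes one LLE from each link in $\mathcal L_r$. Independently of everything else, it serves a request with probability $\gamma_r\in(0,1]$.

### 2.3 Quantum Switch Dynamics

**Links.** Link $l$ generates LLEs as a Poisson process of rate $\mu_l>0$. It stores up to $B_l$ of them, where $1\le B_l<\infty$, and any excess is lost. Each stored LLE decoheres at rate $d_l>0$. These processes are independent. We write $Z_l(t)$ for the number stored, and call the link *stocked* if $Z_l\ge1$. Put
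$$\rho_l=\mu_l/d_l,\qquad d(S)=\sum_{l\in S}d_l .$$
A *speedup* of $s\geq 1$ replaces each $\mu_l$ by $s\mu_l$ and changes nothing else.

**Requests.** An environment $J(t)$ evolves as a finite irreducible Markov chain, independently of the links. When $J=e$, requests of each type $r$ arrive as independent Poisson processes of rates $\lambda_r(e)$. Their stationary mean rates are $\lambda_r$. We speak of *Poisson traffic* when $J$ has one state. Requests wait in unbounded queues of lengths $Q_r(t)$.

## 3 Greedy Scheduling and the Capacity Region

### 3.1 Scheduling Policies

Type $r$ is *ready* if $Q_r\ge1$ and $Z\ge\psi_r$.

**Definition 1.** A *greedy policy* assigns an ordering of $\mathcal R$ to each queue length vector. The ordering may be drawn using fresh independent randomness, but does not depend on $Z$. As long as some type is ready, the policy attempts the first ready type in the current ordering.

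Static priority policies are greedy. So is *MaxWeight*, which orders types by decreasing queue length, with ties broken in a fixed or random order.

In continuous time this agrees with the usual rule of maximizing $\sum_rQ_rn_r$ over feasible vectors $n$ of attempts. Indeed, no type is ready just before an event. After a generation on link $l$, all ready types compete for a single LLE on $l$. After a request arrival, only that request can be ready.

Under a greedy policy, $(Q,J,Z)$ is a Markov chain on the states in which no type is ready. We call it *stable* if it has a stationary distribution. Each empty state $(0,e,0)$ is accessible from every state. Hence a stable chain has a unique stationary distribution, and its empty states are positive recurrent.

### 3.2 Capacity Region

Suppose that requests are always available, and allow any non-anticipating policy, including one that idles or discards LLEs. The *capacity region* $\mathcal C$ consists of those $\lambda\ge0$ for which some such policy serves each type $r$ at long-run mean rate at least $\lambda_r$.

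Such a policy can simulate request queues, so $\mathcal C$ contains every rate vector that any scheduler stabilizes; compare [1, Theorem 1]. We write $\mathcal C^\infty$ for the union of these regions over all finite buffer sizes. Both regions always refer to the switch without speedup.

### 3.3 The Load of a Set of Links

Type $r$ needs attempts at rate $a_r=\lambda_r/\gamma_r$. For a non-empty set $S$ of links, define
$$c(S)=d(S)\prod_{l\in S}\rho_l,\qquad u(S)=\frac1{c(S)}\sum_{r:\,\mathcal L_r\supseteq S}a_r . \tag{1}$$
We call $u(S)$ the *load* of $S$, and set $u(\emptyset)=0$.

With unlimited memory and no service, $c(S)$ is the rate at which new tuples of coexisting LLEs appear, one LLE from each link of $S$. In particular, $c(\{l\})=\mu_l$.

In a classical switch, a waiting request is blocked only while a conflicting request is being served. Here the attempt that blocks it may have happened long ago. We will show that an attempt of type $r$ costs type $r'$, on average, at most
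$$M_{rr'}=\sum_{\emptyset\ne S\subseteq\mathcal L_r\cap\mathcal L_{r'}}\frac1{c(S)} \tag{2}$$
units of time. The matrix $M$ is symmetric, and $(Ma)_r=\sum_{S\subseteq\mathcal L_r}u(S)$. It takes the place of the classical conflict matrix.

## 4 Main Results

Theorems 1–4 concern the model of Section 2.

### 4.1 Necessary and Sufficient Conditions

**Theorem 1.** *Let $\lambda\in\mathcal C^\infty$. Then $u(S)\le1$ for every $S$. Moreover, for every set $L$ of $n\ge1$ links and every $s\ge n$,*
$$\sum_{S\subseteq L}u(S)\le2^{n-1},\qquad \sum_{S\subseteq L}s^{-|S|}u(S)\le\frac ns .$$

**Theorem 2.** *Suppose that, for some $\epsilon>0$,*
$$\sum_{S\subseteq\mathcal L_r}u(S)\le1-\epsilon\qquad\text{for all }r\in\mathcal R. \tag{3}$$
*Then every greedy policy is stable, for all buffer sizes $B_l\ge1$. Its time-averaged mean backlog is bounded from every initial state. For Poisson traffic, the stationary backlog satisfies*
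$$\sum_r\mathbb E[Q_r]\le\frac4\epsilon\sum_r\frac1{\gamma_r}. \tag{4}$$

### 4.2 Throughput Guarantees

**Theorem 3.** *Let $0<\epsilon<1$. For all buffer sizes $B_l\ge1$, the conclusions of Theorem 2 hold for MaxWeight and every other greedy policy in each of the following cases:*

- *(a) the switch has speedup $k$, and $\lambda\in(1-\epsilon)\,\mathcal C^\infty$;*
- *(b) the switch has no speedup, and $\lambda\in(1-\epsilon)\,2^{1-k}\,\mathcal C^\infty$.*

*Proof.* A speedup of $k$ multiplies $u(S)$ by $k^{-|S|}$. In both cases, Theorem 1 with $L=\mathcal L_r$ gives (3). ∎

### 4.3 Tightness

**Theorem 4.** *Let $k\ge2$ and $0<\alpha<1$. In each case below there is a switch, with at most $k$ links per request, and traffic with mean $\lambda\in\alpha\mathcal C$, for which the stated policies are unstable.*

- *(a) If $1\le s<\alpha k$: every greedy policy with speedup $s$.*
- *(b) If $k\ge3$ and $\alpha>2^{2-k}$: every greedy policy.*
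- *(c) If $\alpha>2^{1-k}$: some static priority policy.*
- *(d) If $k\ge4$ and $\alpha\ge(k-2)2^{2-k}$: every greedy policy.*

*The traffic is Markov-modulated in (a)–(c) and Poisson in (d). There is no speedup in (b)–(d).*

Taking $\alpha$ near one in (a) shows that MaxWeight needs speedup $k$. Taking $s=1$ in (a), and using (b), shows that its worst-case share lies between $2^{1-k}$ and $\min\{1/k,\,2^{2-k}\}$. For the class of greedy policies, (c) shows that $2^{1-k}$ is exact.

### 4.4 Slotted Time

Consider the following slotted switch, as in [1, 7]. In each slot, link $l$ first generates one LLE with probability $\mu_l\in(0,1)$. Attempts are then made, limited only by the available LLEs. Next, requests arrive, i.i.d. across slots with finite variance and independently of the links. Finally, each remaining LLE is lost with probability $d_l\in(0,1]$.

Define $u(S)$ by (1), with $d(S)$ replaced by $1-\prod_{l\in S}(1-d_l)$.

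**Theorem 5.** *In the slotted switch, every $\lambda\in\mathcal C^\infty$ satisfies $u(S)\le1$ for all $S$. If each link keeps at most one LLE, every greedy policy is stable under (3). In particular, it is stable for $\lambda\in(1-\epsilon)(2^k-1)^{-1}\mathcal C^\infty$.*

In slotted time, serving the longest ready queue first can differ from choosing a schedule of maximum total weight. Theorem 5 covers the former rule.

## 5 Proofs of Main Results

### 5.1 Outer Bound: Proof of Theorem 1

Fix a policy that attains $\lambda$, and let $\Phi_S(z)=\prod_{l\in S}z_l$ for $S\subseteq\mathcal L$. Let $S\neq\emptyset$. Generation increases $\Phi_S$ at mean rate at most $\sum_{l\in S}\mu_l\Phi_{S\setminus l}$. Decoherence decreases it at mean rate $d(S)\Phi_S$. An attempt with $\mathcal L_r\supseteq S$ decreases it by at least one, and no action of the policy increases it.

Take a sequence of horizons along which each time average of $\mathbb E\,\Phi_S(Z(t))$ converges. Write the limit as $v(S)\prod_{l\in S}\rho_l$, so that $v\ge0$ and $v(\emptyset)=1$. The function $\Phi_S$ is bounded, and type $r$ attempts have long-run mean rate at least $a_r$. Dynkin's formula, divided by $c(S)$, therefore gives
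$$u(S)+v(S)\le\sum_{l\in S}\frac{d_l}{d(S)}\,v(S\setminus l). \tag{5}$$

By induction on $|S|$, we have $u(S)+v(S)\le1$. This proves the first claim. Substituting $v\le1-u$ on the right of (5) gives
$$d(S)u(S)+\sum_{l\in S}d_l\,u(S\setminus l)\le d(S).$$
Sum this over non-empty $S\subseteq L$. Each $u(T)$ receives the coefficient $d(T)+d(L\setminus T)=d(L)$, and the right side sums to $2^{n-1}d(L)$. This proves the second claim.

Finally, multiply (5) by $s^{-|S|}$, move $v(S)$ to the right, and sum. The coefficient of $v(\emptyset)$ is $n/s$. For $T\ne\emptyset$, the coefficient of $v(T)$ is at most $s^{-|T|}(n/s-1)\le0$. This proves the last claim. ∎

### 5.2 An Invariant of Greedy Policies

Without attempts, link $l$ is a reversible birth–death chain, which we call the *free* link. Let $G_l$ be its generator. Its stationary law is $\pi_l(z)\propto\rho_l^z/z!$ on $\{0,\dots,B_l\}$. Put $\pi=\bigotimes_l\pi_l$.

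We use Harris's inequality [14] in the following form. Suppose that a probability measure has a decreasing density with respect to a product measure on a product of finite totally ordered sets. Then the mean of any increasing function is at most its mean under the product measure.

**Definition 2.** A finite measure $\nu$ on triples $(q,e,z)$ is *depleted* if $\nu(q,e,z)/\pi(z)$ is decreasing in $z$ for each $(q,e)$.

This property is preserved by sums, by pointwise limits, and by restriction to sets that are decreasing in $z$.

Let $G$ be the generator of $(Q,J,Z)$ when no attempts are made. Uniformize at a large rate $\Lambda$. A step of the switch then consists of a *free move*, with kernel $I+G/\Lambda$, followed by at most $\sum_lB_l$ attempts.

**Lemma 1.** *Run a greedy policy from a depleted law. Then the law after each step is depleted.*

*Moreover, let $\nu$ be the law just before the $j$th attempt of a given step, restricted to the event that this attempt occurs and has type $r$. Then $\nu/\pi$ is decreasing in $z$ on $\{z\ge\psi_r\}$, and the image of $\nu$ under $z\mapsto z-\psi_r$ is depleted.*

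*Proof.* By reversibility, the free evolution of link $l$ acts on densities through $G_l$ itself. For large $\Lambda$, the free move therefore acts on densities as a non-negative combination of two kinds of operator. The first kind has non-negative entries and acts only on $(q,e)$. The second kind is $I+G_l/(\mu_l+B_ld_l)$, a monotone birth–death kernel. Both preserve functions that are decreasing in $z$.

Let $\nu_j$ be the law after $j$ attempts, restricted to the event that at least $j$ occur. We have shown that $\nu_0$ is depleted. Suppose that $\nu_{j-1}$ is depleted. Condition on the ordering, which is independent of $z$ given $q$.

Type $r$ is attempted next when $q_r\ge1$, $z\ge\psi_r$, and no earlier type is ready. The last condition is decreasing in $z$. Hence $\nu=\pi h\,\mathbf 1\{z\ge\psi_r\}$ with $h\geq 0$ decreasing in $z$. The image of $\nu$ has density zero at $y$ if $y_l=B_l$ for some $l\in\mathcal L_r$. Otherwise its density is
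$$h(q,e,y+\psi_r)\frac{\pi(y+\psi_r)}{\pi(y)}=h(q,e,y+\psi_r)\prod_{l\in\mathcal L_r}\frac{\rho_l}{y_l+1}.$$
This is decreasing in $y$. The outcome of the attempt then changes $q$ independently of $y$. Summing over $r$ shows that $\nu_j$ is depleted.

The law at the end of the step is $\sum_j\nu_j$, restricted to the states in which no type is ready. That set is decreasing in $z$, so this law is depleted. ∎

A point mass at an empty state is depleted. Taking time averages shows that **the stationary law of a stable greedy policy is depleted**.

### 5.3 Estimates for One Link

Fix a free link $Z^\circ$ and drop the index $l$. Let $p=\pi(z\ge1)$ and $f(z)=\mathbf 1\{z\ge1\}/p$. Define
$$g(z,t)=\mathbb E_zf(Z^\circ(t)),\qquad \Delta(t)=g(1,t)-g(0,t),$$
$$\chi(t)=\mathbb E_\pi[g(Z,t)\mid Z\ge1]-1 .$$
The function $g(\cdot,t)$ has $\pi$-mean one, and converges to one exponentially fast.

**Lemma 2.** *For $0\le z<B$ and $t\ge0$:*

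- *(a) $0\le g(z+1,t)-g(z,t)\le\Delta(t)$, and $\int_0^\infty\Delta(t)\,dt=1/\mu$;*
- *(b) $0\le\chi(t)\le\min\{\Delta(t),\,e^{-dt}/\rho\}$;*
- *(c) $\int_0^\infty(1-g(0,t))\,dt\le3/\mu$.*

*Proof.* (a) Couple the chains started at $z$ and $z+1$ so that they differ by one extra LLE. They merge when that LLE decoheres or the lower chain reaches $B$. Thus
$$g(z+1,t)-g(z,t)=\frac{e^{-dt}}p\,\mathbb P_z\big(Z^\circ(t)=0,\ Z^\circ<B\text{ on }[0,t]\big).$$
The event is decreasing in the path, so its probability is largest at $z=0$. Also $\partial_tg(0,t)=\mu\Delta(t)$, and $g(0,t)$ runs from zero to one. This gives the integral.

(b) The quantity $\chi(t)$ is the stationary covariance of $f(Z^\circ(0))$ and $f(Z^\circ(t))$. Applying the same coupling to an eigenfunction shows that every non-zero eigenvalue of the generator is at most $-d$. By reversibility, $0\le\chi(t)\le e^{-dt}\operatorname{Var}_\pi f$. Further,
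$$\operatorname{Var}_\pi f=\pi(0)/p\le\pi(0)/\pi(1)=1/\rho .$$
Given $Z\ge1$, the law of $Z-1$ has a decreasing density with respect to $\pi$. By (a) and Harris's inequality,
$$1+\chi(t)-\Delta(t)\le\mathbb E_\pi[g(Z-1,t)\mid Z\ge1]\le1 .$$

(c) Let $h(z)=\int_0^\infty(g(z,t)-1)\,dt$. It has $\pi$-mean zero, and the generator maps it to $1-f$. Put $\bar\pi(z)=\sum_{j>z}\pi(j)$ and $\omega=p/\pi(0)=\sum_{j=1}^B\rho^j/j!$. Summing the equation for $h$ against $\pi$ over $\{0,\dots,z\}$ gives
$$\mu\pi(z)\big(h(z+1)-h(z)\big)=\bar\pi(z)/\omega .$$
Since $h$ has mean zero, it follows that
$$-h(0)=\frac1{\mu\omega}\sum_{z<B}\frac{\bar\pi(z)^2}{\pi(z)} .$$
Now
$$\frac{\bar\pi(z)}{\pi(z)}\le\sum_{j=1}^B\frac{\rho^j}{j!}\binom{z+j}{j}^{-1}\le\frac\rho{z+1}+(\omega-\rho)\binom{z+2}2^{-1}.$$
Multiply by $\bar\pi(z)$ and sum. Since $\sum_z\bar\pi(z)=\mathbb E_\pi Z\le\rho$, the first term contributes at most $\rho+\frac12\rho^2\mathbf 1\{B\ge2\}\le\omega$. The second contributes at most $2\omega$. Hence $-h(0)\le3/\mu$. ∎

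### 5.4 The Cost of an Attempt

We measure the value of the stock $z$ to type $r$, in units of time, by
$$H_r(z)=\int_0^\infty\Big(\prod_{l\in\mathcal L_r}g_l(z_l,t)-1\Big)dt .$$
This function is increasing and has $\pi$-mean zero. The free links are independent, so $GH_r=1-\prod_{l\in\mathcal L_r}f_l$. In particular,
$$GH_r(z)=1\qquad\text{whenever }z\not\ge\psi_r. \tag{6}$$
Since $0\le g_l(0,t)\le1$, Lemma 2(c) also gives
$$-H_r(z)\le-H_r(0)\le\sum_{l\in\mathcal L_r}\frac3{\mu_l}\le3M_{rr}. \tag{7}$$

**Proposition 1.** *Suppose that the law of $Z$ has a decreasing density with respect to $\pi(\cdot\mid z\ge\psi_r)$. Then, for every type $r'$,*
$$\mathbb E\big[H_{r'}(Z)-H_{r'}(Z-\psi_r)\big]\le M_{rr'} .$$

*Proof.* Put $T=\mathcal L_r\cap\mathcal L_{r'}$. Fix $t$ and suppress it from the notation. For $z_l\ge1$, Lemma 2(a) gives
$$g_l(z_l-1)\ge g_l(z_l)-\Delta_l\ge g_l(0)\ge0 .$$
So the integrand of $H_{r'}(z)-H_{r'}(z-\psi_r)$ is at most
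$$\Psi(z)=\Big[\prod_{l\in T}g_l(z_l)-\prod_{l\in T}\big(g_l(z_l)-\Delta_l\big)\Big]\prod_{l\in\mathcal L_{r'}\setminus T}g_l(z_l).$$

The expression $\prod x_l-\prod(x_l-\Delta_l)$ is non-negative and increasing when all $x_l\ge\Delta_l$. Hence $\Psi$ is increasing on $\{z\ge\psi_r\}$. The measure $\pi(\cdot\mid z\ge\psi_r)$ is a product measure, so Harris's inequality gives
$$\mathbb E\,\Psi(Z)\le\prod_{l\in T}(1+\chi_l)-\prod_{l\in T}\big(1-(\Delta_l-\chi_l)\big).$$

Each factor in the second product is the mean of a non-negative function, and is at most one by Lemma 2(b). That product is therefore at least $1-\sum_{l\in T}(\Delta_l-\chi_l)$. When we expand the first product, the terms linear in $\chi$ cancel:
$$\mathbb E\,\Psi(Z)\le\sum_{l\in T}\Delta_l+\sum_{S\subseteq T,\,|S|\ge2}\ \prod_{l\in S}\chi_l .$$

Now integrate over $t$. By Lemma 2, the integral of $\Delta_l$ is $1/c(\{l\})$. Also $\prod_{l\in S}\chi_l\le e^{-d(S)t}/\prod_{l\in S}\rho_l$, and this bound has integral $1/c(S)$. The sum is (2). ∎

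### 5.5 Stability: Proof of Theorem 2

Write $w_r=q_r/\gamma_r$ and $a_r(e)=\lambda_r(e)/\gamma_r$. The environment is finite and irreducible, so there is a vector-valued function $\xi(e)$ with $G\xi(e)=a-a(e)$. Put $K_r=\max_e|(M\xi(e))_r|$. For Poisson traffic take $\xi=0$.

Our Lyapunov function is
$$V(q,e,z)=\tfrac12w^\top Mw+w^\top M\xi(e)-\sum_rw_rH_r(z).$$
It is bounded below, because $M$ has non-negative entries and a positive diagonal. Changing $q_r$ by $\pm1$ changes $V$ by
$$\pm\frac{(Mw)_r+(M\xi(e))_r-H_r(z)}{\gamma_r}+\frac{M_{rr}}{2\gamma_r^2}. \tag{8}$$

Start from any fixed $(q,e)$, with $Z$ distributed as $\pi$ conditioned on no type being ready. This law is depleted, so Lemma 1 applies.

**Free moves.** No type is ready at the start of a step. Hence (6) holds for every $r$ with $w_r>0$. By (7) and (8),
$$GV\le\sum_rw_r\big((Ma)_r-1\big)+\sum_ra_r(e)\Big(K_r+3M_{rr}+\frac{M_{rr}}{2\gamma_r}\Big).$$
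By (3), the first sum is at most $-\epsilon\sum_rw_r$.

**Attempts.** Condition on the $j$th attempt of a step occurring with type $r$, and on the value of $(q,e)$ just before it. First remove the LLEs. By Lemma 1 and Proposition 1, this raises $V$ in mean by at most
$$\sum_{r'}M_{rr'}w_{r'}=(Mw)_r .$$
The remaining stock $Y$ has a decreasing density with respect to $\pi$, so $\mathbb E H_r(Y)\le0$. Next, $q_r$ falls by one with probability $\gamma_r$. By (8), the mean change in $V$ is at most
$$-(Mw)_r+K_r+\frac{M_{rr}}{2\gamma_r}.$$
The terms $(Mw)_r$ cancel. Each type $r$ attempt thus contributes at most $K_r+M_{rr}/(2\gamma_r)$ in mean, however long the queues are.

**Summation.** The number of requests served cannot exceed the initial backlog plus the arrivals. So the mean number of type $r$ attempts in $N$ steps is at most $a_rN/\Lambda+o(N)$. Add the contributions of all free moves and attempts. Since $V$ is bounded below and $q_r\le w_r$,
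$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\sum_r\mathbb E\,Q_r(n)\le\frac1\epsilon\sum_ra_r\Big(2K_r+3M_{rr}+\frac{M_{rr}}{\gamma_r}\Big), \tag{9}$$
where $n$ counts steps of the uniformized chain.

The time-averaged laws are therefore tight. Any limit point is stationary, and its mean backlog obeys the bound in (9) by Fatou's lemma. Every state has positive mass under one of our initial laws, so the time-averaged mean backlog is bounded from every state.

For Poisson traffic, $K_r=0$ and $a_rM_{rr}\le(Ma)_r\le1$. This gives (4). ∎

## 6 Conclusion

In the continuous-time switch, the cost of scheduling without foresight is controlled by the number of parties to a request. For two-party requests, MaxWeight with one memory per link attains half of what any scheduler can attain with any amount of memory. Doubling the generation rate recovers the rest. For $k$ parties the worst-case share falls exponentially, yet a speedup of $k$ suffices.

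We have not determined MaxWeight's exact share for $k\ge3$, where our bounds differ by a factor of at most two. We also leave open the slotted policy that chooses a whole schedule of maximum weight, as well as batch generation and lifetimes that are not memoryless.

## Appendix A. Instability: Proof of Theorem 4

The examples develop the mechanism of [1], in which small requests starve a large one. All success probabilities are one.

In each example we give a benchmark policy that ignores the request queues and offers service at rates at least $\lambda/\alpha$. This shows that $\lambda\in\alpha\mathcal C$. We then suppose that the greedy policy is stable, so that stationary service rates equal arrival rates, and derive a contradiction.

In (a)–(c), the environment is resampled from a fixed distribution at a small rate $\kappa$, which is chosen last.

**Lemma 3.** *Suppose that the switch is stable, and let $W\ge-2$ be an integer function of $(Q,Z)$. In stationarity, given $J=e$ and the value of $W$, suppose that $W$ increases at rate at least $b_+$. Suppose also that it decreases only by one, at rate at most $b_-$, where $0<b_-<b_+$. Then $\mathbb P(J=e,\,W\le0)\le K\kappa$, where $K$ depends only on $b_\pm$.*

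*Proof.* Put $\theta=\sqrt{b_-/b_+}$. The bounded function $\theta^W\mathbf 1\{J=e\}$ has zero stationary drift. Hence
$$0\le-\big(\sqrt{b_+}-\sqrt{b_-}\big)^2\,\mathbb E[\theta^W;J=e]+\kappa\theta^{-2}.$$
The claim follows, since $\theta^W\ge1$ when $W\le0$. ∎

### A.1 Part (a)

**The switch.** Take $k$ links with buffers of size two, and a small $\eta>0$. Links $i<k$ have $(\mu_i,d_i)=(1,\eta)$. Link $k$ has $(\mu_k,d_k)=(\eta,1/\eta)$. Type $i<k$ uses link $i$ alone, and type $*$ uses all the links.

**The benchmark.** Serve type $i$ whenever link $i$ holds two LLEs. When link $k$ receives an LLE, serve $*$ if possible and otherwise discard that LLE.

Each link $i<k$ leaves the empty state at rate one and enters it at rate at most $2\eta$. It is thus empty with probability at most $2\eta$. With $\beta=\alpha(1-2k\eta)$, the rates $\lambda_i=\beta$ and $\lambda_*=\beta\eta$ therefore lie in $\alpha\mathcal C$.

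**The traffic.** Choose $b$ with $\max\{s,(k-1)\alpha\}<b<k\alpha$. The environment takes each value $i\in[k-1]$ with probability $\beta/b$, and the value $0$ otherwise. Type $i$ arrives only when $J=i$, at rate $b$. Type $*$ arrives at a constant rate.

**Instability.** Run a greedy policy with speedup $s$. Apply Lemma 3 to $W=Q_i-Z_i$ and $e=i$, with $b_+=b$ and $b_-=s$. If $W>0$, then $Q_i>0$ and so link $i$ is empty. Hence
$$\mathbb P(\text{links }1,\dots,k-1\text{ are stocked})\le1-(k-1)\beta/b+O(\kappa).$$

A generation on link $k$ triggers a service of $*$ only on this event. The other possible triggers are generations on the other links and arrivals of type $*$. They have total rate at most $sk$ and require link $k$ to be stocked, which has probability at most $s\eta^2$. Dividing the service rate by $\eta$ gives
$$\beta\le s\big(1-(k-1)\beta/b\big)+ks^2\eta+O(\kappa).$$
As $\kappa\to0$ and then $\eta\to0$, the left side tends to $\alpha$. The right side tends to at most $b-(k-1)\alpha<\alpha$. This is a contradiction.

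**Remark.** For $k=2$, single-link requests are not needed. Give type 1 a second, private link with $(\mu,d)=(1/\eta,1)$. The benchmark discards its second LLE on link 1 when this new link is empty. That has probability at most $2\eta$, so $\lambda$ still lies in $\alpha\mathcal C$. Under a stable greedy policy, $\mathbb P(Q_1>0,Z_1>0)\le\eta$, since type 1 is served at rate at least $1/\eta$ in those states. The last display gains a term $s\eta$, and the contradiction remains.

### A.2 Parts (b)–(d)

**The switch.** Put $m=k-2$ and take unit buffers. Choose a small $p>0$ first, and then a small $\eta>0$. The links are:

- links $1,\dots,m$, with $(\mu,d)=(p,1-p)$;
- link $x$, with $(\mu,d)=(\eta,\eta^{-1})$;
- link $y$, with $(\mu,d)=(1,\eta^{-2})$.

For each $S\subsetneq[m]$, type $S$ uses the links $S\cup\{x\}$. Type $*$ uses all $k$ links.

**The benchmark.** When $x$ becomes stocked, let $S$ be the set of stocked links in $[m]$. Serve type $S$ if $S\ne[m]$, and otherwise keep the LLE. When $y$ receives an LLE, serve $*$ if possible and otherwise discard that LLE.

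Every attempt uses $x$, so attempts have total rate at most $\eta$. The stationary law of links $1,\dots,m$ therefore satisfies the free balance equations up to $O(\eta)$. As $\eta\to0$, it converges to the product Bernoulli($p$) law. Link $x$ is stocked with probability at most $\eta^2$. Thus type $S$ is served at rate $\eta\big(p^{|S|}(1-p)^{m-|S|}+o(1)\big)$.

Consider the event that all of $[m]\cup\{x\}$ is stocked. The stationary flow into it is at least $\eta(p^m-o(1))$, and it is left at rate at most $\eta^{-1}+m+1$. So $*$ is served at rate at least $\eta^2(p^m-o(1))$. With $\beta=\alpha(1-p)^{m+1}$ and small $\eta$, the rates
$$\lambda_S=\beta\eta p^{|S|},\qquad\lambda_*=\beta\eta^2p^m$$
lie in $\alpha\mathcal C$.

**Bounds for a greedy policy.** The stationary law is depleted. Hence, given $(Q,J)$, the probability that a set of links is fully stocked is at most the product of their free probabilities. These are $p$ for links in $[m]$ and at most $\eta^2$ for $x$ and $y$.

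Summing over the link that generates last, we see that $Q_S$ decreases at conditional rate at most
$$b_S=\eta p^{|S|}(1+m\eta).$$
An arrival of type $S$ increases $Q_S$ with conditional probability at least $1-\eta^2$.

Let $P_0$ be the probability that $Q_S=0$ for all $S\subsetneq[m]$. These queues must all be empty whenever $[m]\cup\{x\}$ is stocked. A service of $*$ is triggered by a generation on $y$, on $x$ or in $[m]$, or by an arrival. Bounding these four rates in turn gives
$$\lambda_*\le P_0\,p^m\eta^2+p^m\eta^3+mp^m\eta^4+\lambda_*\eta^4 .$$
Therefore
$$\beta\le P_0+(m+2)\eta. \tag{10}$$

**Part (b).** Let $J$ be uniform on the subsets of $[m]$. Type $S$ arrives only when $J=S$, at rate $2^m\lambda_S$. Type $*$ arrives at a constant rate.

Since $\alpha>2^{-m}$, we can choose $p$ so that $\beta>2^{-m}$. For small $\eta$ we then have $2^m\lambda_S(1-\eta^2)>b_S$. Lemma 3, applied to $W=Q_S$ and $e=S$ for each $S\subsetneq[m]$, gives
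$$P_0\le\mathbb P(J=[m])+O(\kappa)=2^{-m}+O(\kappa). \tag{11}$$
This contradicts (10) for small $\eta$ and $\kappa$.

**Part (c).** Delete link $y$ and take $m=k-1$. The benchmark now serves $*$ at once when $S=[m]$, so we may take $\lambda_*=\beta\eta p^m$. Use the environment of part (b), for which (11) still holds.

Give $*$ the lowest priority. It is then served only when all the other queues are empty. Counting its triggers as before gives
$$\beta(1-\eta^2)\le(1+m\eta)P_0 .$$
If $\alpha>2^{-m}$, this contradicts (11) for small $p$, $\eta$ and $\kappa$.

**Part (d).** Return to $m=k-2$ and take Poisson traffic. Put $\beta'=\beta(1-\eta^2)/(1+m\eta)$. Then $Q_S$ increases at conditional rate at least $\beta'b_S$.

For a family $\mathcal F$ of proper subsets of $[m]$, let $P(\mathcal F)$ be the probability that $Q_S=0$ for all $S\in\mathcal F$. Each transition changes at most one queue, by one. Balancing the flows out of and into this event gives
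$$\beta'\sum_{S\in\mathcal F}b_S\,P(\mathcal F)\le\sum_{S\in\mathcal F}b_S\big(P(\mathcal F\setminus\{S\})-P(\mathcal F)\big).$$
By induction, $P(\mathcal F)\le(1+\beta')^{-|\mathcal F|}$. In particular, $P_0\le(1+\beta')^{-N}$ with $N=2^m-1$.

Now $\alpha\ge m2^{-m}$ and $m\ge2$. Since $1+t\ge2^t$ on $[0,1]$,
$$\alpha(1+\alpha)^N\ge m\,2^{-m2^{-m}}>1 .$$
Both $\beta$ and $\beta'$ tend to $\alpha$ as $p,\eta\to0$, so (10) fails for small $p$ and $\eta$. ∎

## Appendix B. Slotted Time: Proof of Theorem 5

**Outer bound.** Sample the geometric lifetime of each LLE at its birth. Call the LLE *alive* until that lifetime ends, whether or not it has been used. Extend generation to negative times, which only adds LLEs.

At a service epoch, link $l$ has on average $\rho_l$ live LLEs, of which $(1-d_l)\rho_l$ come from earlier slots. Consider tuples with one LLE from each link of $S$. By independence, the mean number of tuples that first coexist in a given slot is
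$$\prod_{l\in S}\rho_l-\prod_{l\in S}(1-d_l)\rho_l=c(S).$$
Distinct attempts with $\mathcal L_r\supseteq S$ use distinct tuples. Hence $u(S)\le1$.

**Stability.** Let the free move consist of request arrivals, decoherence and the next slot's generation. With a unit buffer, a free link moves from $0$ to $1$ with probability $\mu$, and from $1$ to $0$ with probability $d(1-\mu)$. This chain is reversible. Its second eigenvalue is $\zeta=(1-\mu)(1-d)\ge0$, so it is monotone. The free move therefore preserves depleted laws, and the rest of the proof of Lemma 1 is unchanged.

Here $p=\mu/(1-\zeta)$ and $g(z,t)=1+\zeta^t(f(z)-1)$ for $t=0,1,\dots$. Thus $\Delta(t)=\zeta^t/p$, which sums to $1/\mu$, and
$$0\le\chi(t)=\zeta^t\,\frac{1-p}p\le\min\Big\{\Delta(t),\frac{(1-d)^t}\rho\Big\}.$$
Define $H_r$ with a sum over $t\ge0$ in place of the integral. Since $\sum_t\prod_{l\in S}\chi_l(t)\le1/c(S)$, the proof of Proposition 1 applies. A free move raises $H_r$ by one in mean whenever $z\not\ge\psi_r$.

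Take $V$ as in Section 5.5, with $\xi=0$. Request arrivals have finite variance and are independent of the links. So a free move changes $V$ in mean by
$$\sum_rw_r\big((Ma)_r-1\big)+O(1).$$
There are at most $|\mathcal L|$ attempts in a slot, and each contributes at most a constant, as in Section 5.5. Under (3), the time-averaged mean backlog is therefore bounded, and a stationary distribution exists.

Finally, each $\mathcal L_r$ has at most $2^k-1$ non-empty subsets. Together with the outer bound, this gives the stated share. ∎
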